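# Learning One-Hidden-Layer Networks with Angular Constraints: Near-Optimal Estimation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular constraints (ACs) regularize a neural network by bounding the absolute cosine between any two hidden weight vectors by $\tau$. For one hidden layer of $m$ Lipschitz units, squared loss and $n$ bounded samples, Xie et al. (2017) proved an estimation error bound whose complexity term is proportional to $\gamma\sqrt{m/n}$. Here $\gamma$ bounds the residuals, and $\tau$ enters only through $\gamma$. We show how ACs change the factor $\sqrt m$ itself.

First, we replace $\sqrt m$ by an explicit function of $m$, $\tau$, $n$ and the input spectrum. This costs a factor $O(\sqrt{\ln\ln m})$ if the activation is not positively homogeneous. For ReLU units in dimension at least $m+n$, and for every upper bound on the second-moment matrix, some distribution attains the resulting Rademacher bound within a factor $O((\ln m)^{1/4})$.

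Second, for arbitrary distributions and activations that vanish at zero, we replace $\gamma\sqrt{m/n}$ by
$$\ln^2(e\gamma)\,\min\{m/n,\;1+m\tau/\sqrt n\}^{1/2}$$
whenever the resulting bound is at most one. For ReLU units, large dimension and $m\tau$ at most polynomial in $n$, this is optimal within a factor $O(\ln^2(e\gamma))$ among estimators that output a network in the class. The rate has an $n^{-1/4}$ regime that no bound using only the spectral and Frobenius norms can reach.

## 1. Introduction

Neural networks often have more hidden units than the data can determine, and regularization is used to keep them from overfitting. One family of regularizers asks the units to differ from one another. Xie et al. (2017) express this requirement through *angular constraints* (ACs): any two weight vectors in a layer must have absolute cosine at most $\tau$. Their Theorem 2 bounds the estimation error of a one-hidden-layer network under ACs, and the bound improves as $\tau$ decreases.

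That theorem leaves open whether ACs reduce the ability of a network to fit noise. Its dependence on $\tau$ comes entirely from the largest possible output, and its factor $\sqrt m$ is the same for orthogonal and for unconstrained units. Later bounds based on spectral and Frobenius norms do not settle the question, because these norms miss a feature of ACs. A constrained weight matrix can have one large singular value, but it has little room for many.

We use the whole sequence of singular values. Matching it against the spectrum of the inputs gives a distribution-dependent bound. Summing its first $n$ squared terms gives the worst-case rate.

Our contributions, all for one hidden layer and bounded data, are as follows.

- For every Lipschitz activation, we bound the estimation error in terms of the input spectrum (Theorem 1). For ReLU units, the gain over the earlier bound is polynomial in $\tau$ when the spectrum decays polynomially and $m,n\ge\tau^{-2}$.
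- For ReLU units in high dimension, we show that the underlying Rademacher bound is tight within $O((\ln m)^{1/4})$ for every spectrum (Theorem 2).
- We give a distribution-free bound for every Lipschitz activation, with no logarithm of $n$ (Theorem 3). For ReLU units in high dimension, and when the bound is at most one, a lower bound matches it within $O(\ln^2(e\gamma))$ (Theorem 4).
- We evaluate the eigenvalue sum in these two bounds. The estimate is tight up to constants when $m\tau$ is polynomial in $n$, and up to $O(\sqrt{\ln(en)})$ always (Theorem 5).

Section 2 discusses earlier work, Section 3 sets up the problem, Section 4 states and interprets the results, and Section 5 concludes. All proofs are in the supplement that follows the references.

## 2. Related Works

Xie et al. (2015; 2017) began the generalization analysis of networks with angular restrictions. We keep the hypothesis set, loss and estimator of the 2017 paper.

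The strongest general bounds that apply to this class are norm-based. Neyshabur et al. (2015) and Golowich et al. (2018) use Frobenius norms for homogeneous activations, and Bartlett et al. (2017) combine spectral and row norms. Vardi et al. (2022) and Daniely & Granot (2024) treat one hidden layer with any Lipschitz activation, up to logarithms. Shamir (2026) gives a size-independent bound for deep networks under joint operator and Frobenius constraints. Under ACs, the one-layer bounds are proportional to $\sqrt{m/n}$ for every $\tau$. Section 4.2 shows that this cannot be repaired using the spectral and Frobenius norms alone.

Vardi et al. (2022) also show that a spectral bound suffices for analytic activations with rapidly decaying coefficients, but not for the ReLU. Their lower bound, like that of Neyshabur et al. (2019), uses orthogonal inputs and a flat weight matrix whose columns are switched on and off. We borrow this device and make it compatible with ACs. Golowich et al. (2018) prove related lower bounds under Schatten norm constraints for vector-valued networks. The input covariance appears in the bounds of Suzuki et al. (2020) and Arora et al. (2021). Our change of coordinates resembles the whitening in the latter paper, with weights chosen for ACs.

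For the squared loss, Srebro et al. (2010) avoid multiplying the complexity by the range of the predictions, at the cost of powers of $\ln n$. We pay $\ln^2(e\gamma)$ instead. Our argument combines standard localization (Bartlett et al., 2005), the entropy bound of Rudelson & Vershynin (2006), and approximation outside a few coordinates, an idea also used by Haviv & Regev (2016). Our eigenvalue estimates use the tensor-power method of Welch (1974) and Alon (2009), and the polynomial construction of DeVore (2007).

## 3. Methods

This section fixes the model and defines the two quantities in our bounds. Throughout, $c$ is a positive absolute constant whose value may change between occurrences.

### 3.1. Neural Networks with Angular Constraints

The data are $n$ independent copies of $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$, with $\|\mathbf x\|_2\le1$ and $|y|\le1$. The activation $h$ is $L$-Lipschitz and acts coordinatewise. For $\tau\in[0,1]$, let $\mathcal W$ be the set of $m\times d$ matrices whose rows satisfy
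$$\|\mathbf w_j\|_2\le1,\qquad |\mathbf w_i\cdot\mathbf w_j|\le\tau\|\mathbf w_i\|_2\|\mathbf w_j\|_2\quad(i\ne j).$$
For $B,C>0$, the hypothesis set is
$$\mathcal F=\{\mathbf x\mapsto\boldsymbol\alpha^\top h(CW\mathbf x):\ \|\boldsymbol\alpha\|_2\le B,\ W\in\mathcal W\}.$$
Let $f^*$ minimize $\mathcal L(f)=\frac12\mathbb E(f(\mathbf x)-y)^2$ over $\mathcal F$, and let $\hat f$ minimize its empirical version. The estimation error is $\mathcal L(\hat f)-\mathcal L(f^*)$. Put
$$\kappa=1+(m-1)\tau,\qquad M=BCL\sqrt\kappa+B\sqrt m\,|h(0)|,\qquad\gamma=1+M.$$
Gershgorin's theorem gives $\|W\|_{\rm op}^2\le\kappa$, so $|f|\le M$ on the unit ball. Theorem 2 of Xie et al. (2017) states that, with probability at least $1-\delta$,
$$\mathcal L(\hat f)-\mathcal L(f^*)\le\frac{\gamma^2\sqrt{2\ln(4/\delta)}+4\gamma B(2CL+|h(0)|)\sqrt m}{\sqrt n}.\tag{1}$$
With independent uniform signs $\xi_i$, the Rademacher complexity is
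$$\mathfrak R_n=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\xi_if(\mathbf x_i)\Big|.$$

### 3.2. Two Spectral Quantities

ACs limit how much a matrix can stretch $n$ orthonormal directions at once. Lemma 1 shows that the vector of squared stretches lies in the convex set
$$\mathcal M_n=\Big\{\mu\in[0,\infty)^n:\ \sum_i\mu_i\le m,\ \ \sum_i(\mu_i-1)_+^2\le m^2\tau^2\Big\}.$$

Let $\Sigma\succeq0$ have trace at most one and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, continued by zeros. Write $\lambda_{>n}=\sum_{j>n}\lambda_j$ and $\tilde\lambda_i=\lambda_i+\lambda_{>n}/n$. The first quantity is
$$\Gamma_n(\Sigma)=\max_{\mu\in\mathcal M_n}\sum_{i=1}^n\sqrt{\tilde\lambda_i\mu_i}.$$

Let $\mathcal G$ be the set of positive semidefinite $m\times m$ matrices with unit diagonal and off-diagonal entries in $[-\tau,\tau]$. The second quantity is
$$E_n=\max_{G\in\mathcal G}\ (\text{sum of the }\min\{n,m\}\text{ largest eigenvalues of }G).$$
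It is nondecreasing in $n$, and $E_1=\kappa$. Supplement B proves that
$$\Gamma_n(\Sigma)\le\min\Big\{\sqrt m,\ \ 2\operatorname{tr}\Sigma^{1/2}+2\sqrt{m\tau}\,(\operatorname{tr}\Sigma^{2/3})^{3/4}\Big\},\tag{2}$$
$$E_n\le\min\{m,\ n+m\tau\sqrt n\}.\tag{3}$$

## 4. Analysis

We first consider inputs whose second moments are controlled, and then arbitrary inputs in the unit ball.

### 4.1. Inputs with a Given Spectrum

Set $\chi=1$ if $h$ is positively homogeneous, as the ReLU is. Otherwise set $\chi=\sqrt{\ln\ln(16m)}$.

**Theorem 1** *Let $h$ be $L$-Lipschitz, and suppose $\mathbb E\,\mathbf x\mathbf x^\top\preceq\Sigma$ with $\operatorname{tr}\Sigma\le1$. Then*
$$\mathfrak R_n\le\frac{c\chi BCL\,\Gamma_n(\Sigma)+B\sqrt m\,|h(0)|}{\sqrt n},$$
*and with probability at least $1-\delta$,*
$$\mathcal L(\hat f)-\mathcal L(f^*)\le c\gamma\,\frac{\chi BCL\,\Gamma_n(\Sigma)+M\sqrt{\ln(2/\delta)}}{\sqrt n}.\tag{4}$$

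Bound (4) has the form of (1), with $BCL\sqrt m$ replaced by $\chi BCL\,\Gamma_n(\Sigma)$. If $\operatorname{tr}\Sigma^{1/2}=O(1)$, then (2) gives $\Gamma_n(\Sigma)=O(\sqrt{1+m\tau})$. For orthogonal ReLU units the bound is then independent of the width.

Slower decay still helps. Suppose $\lambda_i\asymp i^{-\beta}$ for $i\le d$, where $\beta>1$ and $\beta\ne3/2$, and suppose $\min\{m,n,d\}\ge\tau^{-2}$. Then
$$\Gamma_n(\Sigma)\asymp\sqrt m\;\tau^{\min\{\beta-1,\,1/2\}},\tag{5}$$
with constants depending only on the decay law. The next theorem shows that $\Gamma_n$ is the right quantity for every spectrum.

**Theorem 2** *Let $h$ be the ReLU and $d\ge m+n$. For every $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le1$, there is a distribution on the unit ball with $\mathbb E\,\mathbf x\mathbf x^\top\preceq\Sigma$ and*
$$\mathfrak R_n\ge\frac{BC\,\Gamma_n(\Sigma)}{c\,(\ln 2m)^{1/4}\sqrt n}.$$

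Theorem 2 concerns the Rademacher complexity. We do not claim that the estimation error bound (4) is tight for each spectrum.

### 4.2. Arbitrary Inputs

Without an assumption on the spectrum, we can bound the estimation error itself from both sides.

**Theorem 3** *Let $h$ be $L$-Lipschitz, and put*
$$\varepsilon=\frac{\ln^2(e\gamma)\,\big(BCL\sqrt{E_n}+B\sqrt m\,|h(0)|\big)+M\sqrt{\ln(2/\delta)}}{\sqrt n}.$$
*For every distribution as in Section 3.1, with probability at least $1-\delta$,*
$$\mathcal L(\hat f)-\mathcal L(f^*)\le c(\varepsilon+\varepsilon^2).\tag{6}$$

Since $E_n\le m$ and $\ln^2(e\gamma)\le c\gamma$, bound (6) is at most a constant multiple of (1) whenever (1) is at most one. It improves (1) in two ways: the multiplier $\gamma$ becomes $\ln^2(e\gamma)$, and $BCL\sqrt m$ becomes $BCL\sqrt{E_n}$.

**Theorem 4** *Let $h$ be the ReLU, let $d\ge m+1024n$, and put $\rho_n=BC\sqrt{E_n/n}$. For every estimator $\tilde f$ with values in $\mathcal F$, including $\hat f$, there is a distribution as in Section 3.1 with*
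$$\mathbb E\,\mathcal L(\tilde f)-\mathcal L(f^*)\ge\tfrac1{1024}\min\{1,\rho_n\}.$$

For the ReLU we have $M/\sqrt n\le\rho_n\le M$. Integrating the tail bound (6) therefore shows that, in these dimensions, the worst-case expected estimation error is $\Theta(\rho_n)$ when $\gamma=O(1)$. For larger $\gamma$, the two bounds differ by $O(\ln^2(e\gamma))$ as long as $\rho_n\ln^2(e\gamma)\le1$. It remains to evaluate $E_n$.

**Theorem 5** *Let $a$ be the least number $a\ge1$ with $m\tau\le(2n)^a$, and let $a'=\min\{a,\ln(en)\}$. Then*
$$\frac1c\min\Big\{m,\ n+m\tau\sqrt{1+\frac n{aa'}}\Big\}\le E_n\le c\min\Big\{m,\ n+m\tau\sqrt{1+\frac na}\Big\}.$$

When $m\tau$ is at most a fixed power of $n$, inequality (3) is therefore tight up to a constant, and
$$\rho_n\asymp BC\,\min\Big\{\sqrt{m/n},\ \ 1+\sqrt{m\tau}\;n^{-1/4}\Big\}.\tag{7}$$
In this range, ACs lower the order of $\rho_n$ exactly when $\tau\ll n^{-1/2}$ and $m\gg n$. For general widths, Theorem 5 determines $\rho_n$ within $O((\ln en)^{1/4})$. This gap parallels the classical logarithmic gap for packings of nearly orthogonal lines (Alon, 2009).

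To compare with norm-based bounds, consider ReLU networks subject only to $\|W\|_{\rm op}^2\le\kappa$ and $\|W\|_F^2\le m$. These are the best such bounds implied by ACs. The proof of Theorem 4 applies to this larger class, with $E_n$ replaced by $\min\{m,n\kappa\}$.

Now take $\tau=1/n$, $m\ge n^{3/2}$ and $BC=\kappa^{-1/2}$, so that $\gamma=2$. In high dimension, the larger class has worst-case estimation error bounded below by a constant. Under ACs, (3) and (6) give expected error $O(n^{-1/4})$. Thus no analysis that uses only these two norms can yield Theorem 3.

## 5. Conclusions

Angular constraints control the entire spectrum of the hidden weights, and this leads to near-optimal bounds for one hidden layer. For ReLU networks of polynomial width on worst-case inputs, ACs improve the estimation error by more than logarithmic factors only when $\tau$ is below $n^{-1/2}$ and the width exceeds the sample size. When the input spectrum decays, ACs reduce the complexity at much larger $\tau$ as well. We leave open the logarithmic gaps noted above and the exact estimation error for a fixed spectrum.

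## Supplement

### A. Tools

Besides symmetrization and the bounded differences inequality, we use the following results. For the first four, see Boucheron et al. (2013). We write $P$ and $P_n$ for population and sample averages.

**(T1) Contraction.** If each $\phi_i$ is $K$-Lipschitz, then $\mathbb E\sup_{t\in T}\sum_i\xi_i\phi_i(t_i)\le K\,\mathbb E\sup_{t\in T}\sum_i\xi_it_i$. If also $\phi_i(0)=0$, the same holds with absolute values around the sums and the constant $2K$.

**(T2) Maxima.** Let $Z_1,\dots,Z_N$ be functions of the signs. Suppose that flipping $\xi_i$ changes $Z_k$ by at most $2s_{ki}$, where $\sum_is_{ki}^2\le s^2$. Then $\mathbb E\max_kZ_k\le\max_k\mathbb EZ_k+s\sqrt{2\ln N}$.

**(T3) Gaussian comparison.** If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$. Also, a Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average.

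**(T4) Talagrand's inequality.** Suppose every $g$ in a class satisfies $|g|\le b$ and $Pg^2\le v$. Then $Z=\sup_g|(P_n-P)g|$ satisfies $Z\le2\mathbb EZ+c\sqrt{vu/n}+cbu/n$ with probability at least $1-e^{-u}$.

**(T5) Uniform packing.** A set $S$ of coordinates is *$u$-shattered* by $T$ if there are levels $l_i$ with the following property. For each $S'\subseteq S$, some $t\in T$ has $t_i\ge l_i+u$ on $S'$ and $t_i\le l_i$ on $S\setminus S'$.

There is an absolute constant $c_0>0$ for which the following holds. Let $T\subseteq[-M,M]^k$, $0<u<M/2$ and $v\ge1$, and suppose every $c_0u$-shattered set has size at most $v$. If $N$ points of $T$ are pairwise $u$-separated in $\ell_\infty$, then
$$\ln N\le cv\ln^2\big(e^2+kM/(vu)\big).$$
This is a weakened form of inequality (1.4) of Rudelson & Vershynin (2006). The right side increases with $v$, so an upper bound on the shattering dimension suffices.

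### B. The Spectrum under Angular Constraints

For $W\in\mathcal W$, raising the diagonal of $WW^\top$ to one gives a matrix $G\in\mathcal G$ with $WW^\top\preceq G$. The eigenvalues $g_j$ of any $G\in\mathcal G$ satisfy
$$\sum_jg_j=m,\qquad\sum_j(g_j-1)^2=\|G-I\|_F^2\le m^2\tau^2.\tag{8}$$
Cauchy–Schwarz now gives (3).

**Lemma 1** *Let $W\in\mathcal W$, let $\mathbf u_1,\dots,\mathbf u_n$ be orthonormal, and put $\mu_i=\|W\mathbf u_i\|_2^2$. Then $\mu\in\mathcal M_n$ and $\sum_i\mu_i\le E_n$.*

*Proof.* Ky Fan's maximum principle and $WW^\top\preceq G$ give $\sum_i\mu_i\le E_n\le m$. The function $\varphi(s)=(s-1)_+^2$ is convex and nondecreasing, and $\varphi(0)=0$. By Jensen's inequality, monotonicity of eigenvalues and (8),
$$\sum_i\varphi(\mu_i)\le\operatorname{tr}\varphi(W^\top W)=\operatorname{tr}\varphi(WW^\top)\le\sum_j\varphi(g_j)\le m^2\tau^2.\qquad\square$$

*Proof of (2).* The bound $\sqrt m$ is Cauchy–Schwarz. For the other bound, $\sqrt{\mu_i}\le1+\sqrt{(\mu_i-1)_+}$ and Hölder's inequality give
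$$\Gamma_n(\Sigma)\le\sum_{i\le n}\tilde\lambda_i^{1/2}+\sqrt{m\tau}\Big(\sum_{i\le n}\tilde\lambda_i^{2/3}\Big)^{3/4}.$$
Let $0<q<1$ and $s=\operatorname{tr}\Sigma^q$. Then $\lambda_n^q\le s/n$ and $\lambda_{>n}\le\lambda_n^{1-q}s$, so $n(\lambda_{>n}/n)^q\le s$. Hence $\sum_{i\le n}\tilde\lambda_i^q\le2s$. Apply this with $q=1/2$ and $q=2/3$. $\square$

*Proof of (5).* Put $k=\lceil\tau^{-2}\rceil$. We have $\tilde\lambda_i=O(i^{-\beta})$ for $i\le n$. Every $\mu\in\mathcal M_n$ satisfies $\sum_i\mu_i^2\le2m+2m^2\tau^2\le4m^2\tau^2$. Use Hölder's inequality for $i\le k$ and Cauchy–Schwarz for $i>k$. This bounds $\Gamma_n(\Sigma)$ by a constant times
$$\sqrt{m\tau}\Big(\sum_{i\le k}i^{-2\beta/3}\Big)^{3/4}+\sqrt m\,k^{(1-\beta)/2},$$
which has the stated order. For the lower bound, take either $\mu=(m\tau,0,\dots,0)$, or $\mu_i=m/k$ for $i\le k$ and zero otherwise. $\square$

### C. Proof of Theorem 1

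**Lemma 2** *Let $h_0=h-h(0)$, let $\mathbf z_1,\dots,\mathbf z_n$ be fixed vectors, and put*
$$\Phi=\mathbb E\sup_V\Big\|\sum_i\xi_ih_0(V\mathbf z_i)\Big\|_2,$$
*where $V$ has $m$ rows and $\|V\|_F\le F$.*

*(a) $\Phi\le c\chi LF\,(\sum_i\|\mathbf z_i\|_2^2)^{1/2}$.*

*(b) If every $\|\mathbf z_i\|_2\le1$, then $\Phi\le cLF\sqrt n$.*

*Proof.* We may assume $L=1$. For $r>0$, define
$$\psi(r)=\frac1r\sup_{\|\mathbf v\|_2\le r}\Big|\sum_i\xi_ih_0(\mathbf v\cdot\mathbf z_i)\Big|.$$

(a) Let $s^2=\sum_i\|\mathbf z_i\|_2^2$. By (T1), $\mathbb E\psi(r)\le2s$. Flipping $\xi_i$ changes $\psi(r)$ by at most $2\|\mathbf z_i\|_2$.

Round each row norm of $V$ up to the grid $\{F2^{-k}:0\le k\le\lceil\log_4m\rceil\}$. The squares of the rounded norms sum to at most $5F^2$. Thus $\Phi\le\sqrt5F\,\mathbb E\max_r\psi(r)$, with $r$ ranging over the grid, and (T2) gives the claim. If $h$ is positively homogeneous, $\psi$ does not depend on $r$ and the maximum costs nothing.

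(b) We have $\Phi\le F\,\mathbb E\sup_{r>0}\psi(r)$. Let $\mathcal H$ be the set of 1-Lipschitz functions on $[-1,1]$ that vanish at zero. It contains $t\mapsto\pm h_0(rt)/r$ for every $r$. By (T3), it suffices to show that $\mathbb E\sup X\le c\sqrt n$ for
$$X_{\phi,\mathbf v}=\sum_ig_i\phi(\mathbf v\cdot\mathbf z_i),\qquad\phi\in\mathcal H,\ \|\mathbf v\|_2\le1,$$
where the $g_i$ are independent standard Gaussians.

For each $k\ge0$, piecewise linear approximation gives a uniform $2^{-k}$-net of $\mathcal H$ with at most $\exp(c2^k)$ points. Let $\pi_k\phi$ be a net point nearest to $\phi$. Attach a new independent standard Gaussian to every point of every net, and put $Y_\phi=\sum_k2^{-k}g_{k,\pi_k\phi}$. Then $\mathbb E\sup Y\le c\sum_k2^{-k/2}\le c$.

If $2^{1-k}<\|\phi-\phi'\|_\infty\le2^{2-k}$, then $\pi_k\phi\ne\pi_k\phi'$. Hence $\mathbb E(Y_\phi-Y_{\phi'})^2\ge\|\phi-\phi'\|_\infty^2/8$ for all $\phi,\phi'$. On the other hand,
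$$\mathbb E(X_{\phi,\mathbf v}-X_{\phi',\mathbf v'})^2\le2\sum_i((\mathbf v-\mathbf v')\cdot\mathbf z_i)^2+2n\|\phi-\phi'\|_\infty^2.$$
So (T3) compares $X$ with $\sqrt2\sum_ig_i\,\mathbf v\cdot\mathbf z_i+4\sqrt n\,Y_\phi$, whose expected supremum is at most $c\sqrt n$. $\square$

*Proof of Theorem 1.* By appending zero coordinates, we may assume $d\ge2n$. We may also assume that every $\tilde\lambda_i$ is positive. Otherwise, increase them all by $\eta$ in the argument below and let $\eta\to0$. Write $\Gamma=\Gamma_n(\Sigma)$.

*Choice of weights.* A maximizer $\mu^*$ in the definition of $\Gamma$ has positive coordinates. This is because the square root has infinite slope at zero and the convex set $\mathcal M_n$ contains a positive vector. Put $\theta_i=(\tilde\lambda_i/\mu_i^*)^{1/2}$. First-order optimality and the definition of $\theta_i$ give
$$\sum_i\theta_i\mu_i\le\Gamma\quad\text{for all }\mu\in\mathcal M_n,\qquad\sum_i\tilde\lambda_i/\theta_i=\Gamma.\tag{9}$$
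Let $\bar\theta$ be the mean of the $\theta_i$. The set $\mathcal M_n$ is invariant under permutations, so averaging (9) gives $\bar\theta\sum_i\mu_i\le\Gamma$ on $\mathcal M_n$.

*Change of coordinates.* Let $\mathbf u_1,\dots,\mathbf u_n$ be leading eigenvectors of $\Sigma$. Given the sample, extend them to a $d\times2n$ matrix $U$ with orthonormal columns whose span contains every $\mathbf x_l$. Define
$$D=\operatorname{diag}(\theta_1,\dots,\theta_n,\bar\theta,\dots,\bar\theta),\qquad V=WUD^{1/2},\qquad\mathbf z_l=D^{-1/2}U^\top\mathbf x_l.$$
Then $V\mathbf z_l=W\mathbf x_l$. Applying Lemma 1 to each half of $U$ gives $\|V\|_F^2\le2\Gamma$.

The last $n$ columns of $U$ capture exactly the part of $\mathbf x_l$ orthogonal to $\mathbf u_1,\dots,\mathbf u_n$. Since $1/\bar\theta\le\frac1n\sum_i1/\theta_i$,
$$\mathbb E\|\mathbf z_l\|_2^2\le\sum_{i\le n}\frac{\lambda_i}{\theta_i}+\frac{\lambda_{>n}}{\bar\theta}\le\sum_{i\le n}\frac{\tilde\lambda_i}{\theta_i}=\Gamma.$$

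*Conclusion.* Write $f(\mathbf x_l)=\boldsymbol\alpha^\top h_0(CV\mathbf z_l)+h(0)\boldsymbol\alpha^\top\mathbf 1$. The second term contributes at most $B\sqrt m\,|h(0)|/\sqrt n$ to $\mathfrak R_n$. For the first term, apply Lemma 2(a) conditionally on the sample with $F=C\sqrt{2\Gamma}$, and then Jensen's inequality. This proves the bound on $\mathfrak R_n$.

On $[-M,M]$, the map $t\mapsto t^2/2-yt$ is $\gamma$-Lipschitz, vanishes at zero and is bounded by $\gamma M$. Symmetrization, (T1) and bounded differences give, with probability at least $1-\delta$,
$$\mathcal L(\hat f)-\mathcal L(f^*)\le2\sup_f|(P_n-P)(f^2/2-yf)|\le c\gamma\Big(\mathfrak R_n+M\sqrt{\ln(2/\delta)/n}\Big).$$
Since $B\sqrt m\,|h(0)|\le M$, bound (4) follows. $\square$

### D. Proof of Theorem 2

Call $V\in\mathbb R^{m\times k}$ *admissible* if $VV^\top\preceq G$ for some $G\in\mathcal G$. Call $b\in[0,\infty)^k$ *attainable* if $b_i=\boldsymbol\alpha^\top(V\mathbf e_i)_+$ for an admissible $V$ and a unit vector $\boldsymbol\alpha\ge0$.

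**Lemma 3** *Let $h$ be the ReLU, let $b\in\mathbb R^k$ be attainable, and let $d\ge m+k$. For any orthonormal $\mathbf u_1,\dots,\mathbf u_k$ and any $S\subseteq\{1,\dots,k\}$, some $f\in\mathcal F$ satisfies $f(s\mathbf u_i)=BCs\,b_i\mathbf 1\{i\in S\}$ for all $i$ and all $s\ge0$.*

*Proof.* Let $V_S$ be $V$ with its columns outside $S$ set to zero, so that $V_SV_S^\top\preceq G$. Let $U$ have columns $\mathbf u_i$, and let $U'$ have $m$ further orthonormal columns. The matrix
$$W=V_SU^\top+(G-V_SV_S^\top)^{1/2}U'^\top$$
satisfies $WW^\top=G$, so it lies in $\mathcal W$. Use the output weights $B\boldsymbol\alpha$. $\square$

**Lemma 4** *For every $\mu\in\mathcal M_n$, there are attainable $b',b''$ with $b_i'+b_i''\ge\sqrt{\mu_i}\,/\,(c(\ln2m)^{1/4})$ for all $i$.*

*Proof.* Put $\mu_i'=\min\{\mu_i,1\}$ and $\mu_i''=(\mu_i-1)_+$. We use $\boldsymbol\alpha=\mathbf 1/\sqrt m$ in both constructions. Negating a column does not change $VV^\top$. We may therefore arrange that at least half of the nonzero entries of each column are positive.

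Let $k\in(m/2,m]$ be a power of two. Place the numbers $\mu_i'$ one at a time into the lightest of $k$ bins. Every final load is at most $m/k+1\le3$. Assign to the bins the columns of a normalized $k\times k$ Hadamard matrix, padded with zeros to length $m$. Let column $i$ of $V$ be $\sqrt{\mu_i'/3}$ times the column of its bin. Then $VV^\top\preceq I$ and $b_i'\ge\sqrt{\mu_i'/24}$.

If $\mu''=0$, take $b''=0$. Otherwise put $\ell=2\sqrt{\ln2m}$, and let $V_{ji}=\pm\sqrt{\mu_i''/(m\ell)}$ with independent uniform signs. The diagonal entries of $VV^\top$ are at most one. Since $\sum_i(\mu_i'')^2\le m^2\tau^2$, Hoeffding's inequality shows that each off-diagonal entry exceeds $\tau$ in absolute value with probability at most $2e^{-\ell^2/2}=1/(2m^2)$. Some outcome is therefore admissible, and it gives $b_i''\ge\frac12\sqrt{\mu_i''/\ell}$. $\square$

*Proof of Theorem 2.* Let $\mathbf u_i$ be the eigenvectors of $\Sigma$. Let $\mu$ attain $\Gamma=\Gamma_n(\Sigma)$, and let $\bar\mu$ be its mean. Then
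$$\Gamma\le\sum_{i\le n}\sqrt{\lambda_i\mu_i}+\sqrt{n\lambda_{>n}\bar\mu}.$$
If $\lambda_{>n}\le n\lambda_n$, the first term alone is at least $\Gamma/\sqrt2$. So one of the following two cases holds.

**Case 1:** $\sum_{i\le n}\sqrt{\lambda_i\mu_i}\ge\Gamma/2$. For $i\le n$, let $\mathbf x=r_i\mathbf u_i$ with probability $p_i$, where
$$p_i=\frac{\lambda_i+1/n}2,\qquad r_i^2=\frac{\lambda_i}{\lambda_i+1/n}.$$
Let $\mathbf x=0$ with the remaining probability. Then $\|\mathbf x\|_2\le1$ and $\mathbb E\,\mathbf x\mathbf x^\top\preceq\Sigma$.

Let $N_i$ be the sum of the signs of the samples of type $i$. It is symmetric, and $\mathbb EN_i^2=np_i\ge1/2$. Also $\mathbb EN_i^4\le np_i+3(np_i)^2\le5(np_i)^2$. Hölder's inequality gives $\mathbb E(N_i)_+\ge\sqrt{np_i/20}$. Apply Lemma 3 with $S=\{i:N_i>0\}$ to both vectors from Lemma 4. We obtain
$$2\mathfrak R_n\ge\frac{BC}n\sum_i(b_i'+b_i'')\,r_i\,\mathbb E(N_i)_+\ge\frac{BC\sum_i\sqrt{\lambda_i\mu_i}}{c(\ln2m)^{1/4}\sqrt n}.$$

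**Case 2:** $\lambda_{>n}>n\lambda_n$ and $\sqrt{n\lambda_{>n}\bar\mu}\ge\Gamma/2$. For $j>n$, let $\mathbf x=\sqrt{\lambda_{>n}}\,\mathbf u_j$ with probability $\lambda_j/\lambda_{>n}\le1/n$. Again $\|\mathbf x\|_2\le1$ and $\mathbb E\,\mathbf x\mathbf x^\top\preceq\Sigma$. In expectation, at least $n/(2e)$ sample points occur exactly once and have sign $+1$.

By convexity and symmetry, $(\bar\mu,\dots,\bar\mu)\in\mathcal M_n$. Apply Lemma 4 to this vector. Extend the sampled directions to $n$ orthonormal vectors, and use Lemma 3 to switch on exactly the points just described. This gives
$$\mathfrak R_n\ge\frac{BC\sqrt{\lambda_{>n}\bar\mu}}{c(\ln2m)^{1/4}},$$
which proves the theorem in this case. $\square$

### E. Proof of Theorem 3

**Lemma 5** *Let $0\in T\subseteq[-M,M]^n$, $R\ge M$ and $r\ge1$. Suppose that $\sum_it_i^2\le nr^2$ for all $t\in T$, and that*
$$\mathbb E\sup_{t\in T}\sum_{i\in S}\xi_it_i\le R\sqrt{|S|}\quad\text{for every }S\subseteq\{1,\dots,n\}.\tag{10}$$
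*Then, with $\gamma=1+M$,*
$$\mathbb E\sup_{t\in T}\Big|\sum_i\xi_it_i^2\Big|\le c\ln^2(e\gamma)\,Rr\sqrt n.$$

*Proof.* **Step 1: nets that may fail on a few coordinates.** Let $0<u\le M/8$ and $0<\eta<1$. Choose a maximal set $\mathcal N\subseteq T$ in which any two points differ by more than $u$ on more than $\eta n$ coordinates. It is finite because $T$ is bounded. By maximality, every $t\in T$ is within $u$ of some point of $\mathcal N$ outside at most $\eta n$ coordinates. We claim that
$$\ln|\mathcal N|\le c(R/u)^2\ln^2\frac M{u\eta}.\tag{11}$$

Let $N=|\mathcal N|\ge2$, and draw $k=\lceil2\ln N/\eta\rceil$ coordinates independently and uniformly. Since $\binom N2e^{-\eta k}<1$, some draw keeps all pairs $u$-separated in $\ell_\infty$.

If $S$ is $c_0u$-shattered, then (10) gives $c_0u|S|/2\le R\sqrt{|S|}$. So (T5) applies with $v=c(R/u)^2\ge1$. For $x=(\ln N)/v$, it gives $x\le c\ln^2(e^2+4xM/(u\eta))$. This implies (11).

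**Step 2: splitting the square.** For $|t|\le M$, write
$$t^2=\min\{t^2,r^2\}+\sum_s\psi_s(t),\qquad\psi_s(t)=\min\{t^2,4s^2\}-\min\{t^2,s^2\},$$
where $s$ runs over those of $r,2r,4r,\dots$ that are less than $M$. There are at most $c\ln(e\gamma)$ such values. By (T1), the first term contributes at most $2rR\sqrt n$. Since $0\in T$, the absolute value costs only a factor two. It thus suffices to prove, for each $s$,
$$\mathbb E\sup_{t\in T}\sum_i\xi_i\psi_s(t_i)\le c\ln(e\gamma)\,Rr\sqrt n.\tag{12}$$
Note that $\psi_s$ is $4s$-Lipschitz, takes values in $[0,3s^2]$, and vanishes on $[-s,s]$.

**Step 3: locating the large coordinates.** Put $p=r^2/s^2\in[M^{-2},1]$. For $j\ge1$, let $\mathcal N_j$ be the net of Step 1 with $u_j=s2^{-j-2}$ and $\eta_j=p16^{-j}$. By (11),
$$\sum_{k\le j}\ln|\mathcal N_k|\le c\,4^jj^2(R/s)^2\ln^2(e\gamma).\tag{13}$$
For $t\in T$, fix an approximant $t^{(j)}\in\mathcal N_j$. Let $D_j$ be the set of at most $\eta_jn$ coordinates where it differs from $t$ by more than $u_j$. Define
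$$A_j=\{i:|t_i^{(j)}|>s(1-2^{-j})\},\qquad S_j=A_j\setminus\bigcup_{k<j}A_k.$$

Outside $D_1$, every $i\in A_1$ has $|t_i|>3s/8$. Hence $|S_1|\le8pn$. Now let $j\ge2$, and let $i\in A_j$ lie outside $D_j\cup D_{j-1}$. Then
$$|t_i^{(j-1)}|>s(1-2^{-j})-3u_j>s(1-2^{-(j-1)}),$$
so $i\in A_{j-1}$. Hence $S_j\subseteq D_j\cup D_{j-1}$. Thus $|S_j|\le c16^{-j}pn$ for every $j\ge1$.

Once $\eta_jn<1$, the set $D_j$ is empty and $A_j$ contains every $i$ with $|t_i|>s$. The disjoint sets $S_j$ therefore cover all $i$ with $\psi_s(t_i)\ne0$.

**Step 4: summation.** For a fixed set $S$, put $Z_S=\sup_{t\in T}\sum_{i\in S}\xi_i\psi_s(t_i)$. By (T1) and (10), $\mathbb EZ_S\le4sR\sqrt{|S|}$. The set $S_j$ is determined by $t^{(1)},\dots,t^{(j)}$, so (13) bounds the logarithm of the number of its possible values. By (T2),
$$\mathbb E\max_{S_j}Z_{S_j}\le c\,4^{-j}\sqrt{pn}\,\Big(sR+s^2\,2^jj\,\frac Rs\ln(e\gamma)\Big)\le c\,j2^{-j}\ln(e\gamma)\,Rr\sqrt n.$$
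Summing over $j$ proves (12). $\square$

*Proof of Theorem 3.* Fix a sample, and let $\Pi$ be the projection onto the span of its inputs. Lemma 1 gives $\|W\Pi\|_F^2\le E_n$. Apply Lemma 2(b) to any subset of the sample, and treat the constant part of $f$ as in Supplement C. This shows that the vectors $(f(\mathbf x_i))_{i\le n}$ satisfy (10) with
$$R=c\big(BCL\sqrt{E_n}+B\sqrt m\,|h(0)|\big)\ge M.$$

For $r\ge1$, define $\mathcal F_r=\{f\in\mathcal F:Pf^2\le r^2\}$ and $Z=\sup_{f\in\mathcal F_r}|(P_n-P)f^2|$. Every $f\in\mathcal F_r$ has $P_nf^2\le r^2+Z$. Symmetrization, Lemma 5 and Jensen's inequality give
$$\mathbb EZ\le c\varepsilon\sqrt{r^2+\mathbb EZ},\qquad\text{and hence}\qquad\mathbb EZ\le c(\varepsilon r+\varepsilon^2).$$
Apply (T4) with $b=M^2$ and $v=M^2r^2$. With probability at least $1-\delta/2$,
$$Z\le c_1(\varepsilon r+\varepsilon^2),\tag{14}$$
where $c_1\ge1$ is absolute. Take $r=4c_1(1+\varepsilon)$. Then (14) implies $Z\le r^2/2$.

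The class $\mathcal F$ is closed under multiplication by numbers in $[0,1]$. If $Pf^2>r^2$, we can therefore shrink $f$ until its second moment equals $r^2$. On the event (14), this gives $P_nf^2\ge r^2/2>4$. Comparison with $0\in\mathcal F$ shows that $P_n\hat f^2\le4$ and $P(f^*)^2\le4$. Thus both $\hat f$ and $f^*$ lie in $\mathcal F_r$.

Symmetrization, (T1) and bounded differences give $\sup_f|(P_n-P)(yf)|\le c\varepsilon$ with probability at least $1-\delta/2$. On the intersection of the two events,
$$\mathcal L(\hat f)-\mathcal L(f^*)\le Z+2\sup_f|(P_n-P)(yf)|\le c(\varepsilon+\varepsilon^2).\qquad\square$$

### F. Proof of Theorem 4

Put $K=1024n$, and let $G\in\mathcal G$ attain $E_K$. Its leading eigenpairs give $V_0\in\mathbb R^{m\times K}$ with $V_0V_0^\top\preceq G$ and $\|V_0\|_F^2=E_K$. Here we use zero columns if $K>m$. Let $\mathbf v_j$ be the rows of $V_0$, and set $\alpha_j=\|\mathbf v_j\|_2/\sqrt{E_K}$.

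For a uniformly random orthogonal $K\times K$ matrix $O$, the matrix $V=V_0O$ is admissible. It satisfies $\mathbb E(V_{ji})_+\ge\|\mathbf v_j\|_2/(4\sqrt K)$. Some choice of $O$ therefore gives an attainable vector $b$ with
$$\sum_ib_i\ge\tfrac14\sqrt{KE_K},\qquad\sum_ib_i^2\le\|V\|_F^2=E_K.\tag{15}$$

Draw $z$ uniformly from $\{-1,1\}^K$. Given $z$, let $(\mathbf x,y)$ be uniform on the $K$ pairs $(\mathbf e_i,z_i)$. Write $\rho=\min\{1,\rho_n\}$.

*Risk of the best network.* Put $u=\min\{\rho_K,1/4\}$. Since $E_K\ge E_n$, we have $u\ge\rho/32$. Apply Lemma 3 with $S=\{i:z_i=1\}$, and multiply the resulting network by $u/\rho_K\le1$. By (15),
$$\mathbb E_z\mathcal L(f^*)\le\frac12-\frac u8+\frac{u^2}4\le\frac12-\frac u{16}\le\frac12-\frac\rho{512}.$$

*Risk of the estimator.* Let $I$ be the set of observed indices, so that $|I|\le n$. Given the sample, each $z_i$ with $i\notin I$ is still a uniform sign. Its expected loss is therefore at least $1/2$. For $i\in I$, the loss is at least $\frac12-\min\{\frac12,|\tilde f(\mathbf e_i)|\}$. Since $\tilde f\in\mathcal F$, Lemma 1 gives
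$$\sum_{i\in I}|\tilde f(\mathbf e_i)|\le BC\sum_{i\in I}\|W\mathbf e_i\|_2\le BC\sqrt{nE_n}=n\rho_n.$$
Hence $\mathbb E\mathcal L(\tilde f)\ge\frac12-n\rho/K=\frac12-\rho/1024$.

The estimation error averaged over $z$ is thus at least $\rho/1024$, so some $z$ has the required property. $\square$

This proof uses only two properties of the hypothesis set. It contains every $W$ with $WW^\top\in\mathcal G$, and each of its weight matrices satisfies $WW^\top\preceq G$ for some $G\in\mathcal G$. The proof therefore also applies with $\mathcal G$ replaced by $\{G\succeq0:\|G\|_{\rm op}\le\kappa,\ \operatorname{tr}G\le m\}$. For that set the eigenvalue sum is $\min\{m,n\kappa\}$, as used in Section 4.2.

### G. Proof of Theorem 5

If $\tau=0$, then $E_n=\min\{m,n\}$ and the claim holds. Assume $\tau>0$.

**Upper bound.** For $a<4$, use (3). Otherwise $m\tau=(2n)^a$. Put $p=\lfloor a\rfloor-1\ge a/2$ and $N=\binom{n+p-1}p$. Then $N\le n^p$ and $N^{1/p}\le e(1+n/p)$.

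Let $G$ attain $E_n$. Its leading eigenpairs give vectors $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^n$ whose Gram matrix $H$ satisfies $H\preceq G$ and $\operatorname{tr}H=E_n$. Put $u=2\tau N^{1/(2p)}$ and $J=\{j:\|\mathbf v_j\|_2^2>u\}$. We claim that $|J|\le N/\tau$.

Suppose $J$ is nonempty. For $i,j\in J$, let $t_{ij}$ be the cosine between $\mathbf v_i$ and $\mathbf v_j$, and put $s=|J|^{-2}\sum_{i,j\in J}t_{ij}^{2p}$. The matrix $(t_{ij}^p)$ is a Gram matrix of symmetric tensors of order $p$. It has trace $|J|$ and rank at most $N$, so $s\ge1/N$.

The matrix $(t_{ij}^{2p-1})$ is also positive semidefinite. Take its inner product with both sides of $H\preceq G$, restricted to $J$. With Jensen's inequality, this gives
$$u|J|^2s\le|J|+\tau\sum_{i,j\in J}|t_{ij}|^{2p-1}\le|J|+\tau|J|^2s^{1-1/(2p)}\le|J|+\tfrac u2|J|^2s.$$
Hence $|J|\le2/(us)\le N/\tau$, as claimed.

The restriction of $H$ to $J$ has rank at most $n$. Applying (3) to the restriction of $G$ shows that its trace is at most $n+|J|\tau\sqrt n$. Each remaining diagonal entry of $H$ is at most $u$. Therefore
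$$E_n\le n+N\sqrt n+mu\le n+m\tau+2m\tau\sqrt{e(1+2n/a)}.$$
Together with $E_n\le m$, this proves the upper bound.

**Lower bound.** The matrices $I$ and $(1-\tau)I+\tau\mathbf 1\mathbf 1^\top$ give $E_n\ge\min\{m,n\}$ and $E_n\ge m\tau$.

Put $k=\lceil m\tau\sqrt n\rceil\le(2n)^{2a}$. We claim that $\mathbb R^n$ contains $k$ unit vectors with pairwise absolute inner products at most
$$\nu=c\sqrt{aa'/n},$$
where we take $c\ge1$. Two constructions cover the two possible values of $a'$.

- Normalized random sign vectors achieve $c\sqrt{a\ln(en)/n}$, by Hoeffding's inequality and a union bound.
- The bound $22a/\sqrt n$ is trivial unless it is below one. In that case choose a prime $Q\in[\sqrt n/2,\sqrt n]$, so that $Q^5\ge2n$ and $\lceil10a\rceil<Q$. Take the normalized indicator vectors of the graphs in $\mathbb F_Q^2$ of all polynomials of degree at most $\lceil10a\rceil$. There are at least $Q^{10a}\ge k$ of them. Two graphs meet in at most $\lceil10a\rceil$ points, so the inner products are at most $\lceil10a\rceil/Q\le22a/\sqrt n$.

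Let $q=\lceil\nu/\tau\rceil$. Split the $m$ indices into $\lceil m/q\rceil\le k$ groups of size at most $q$, and assign one of the $k$ vectors to each group. Let $H$ be the $m\times m$ Gram matrix obtained by giving every index the vector of its group. Let $D$ be block diagonal, with block $I-\mathbf 1\mathbf 1^\top/q$ on each group. Then $D\succeq0$.

The matrix $G=H/q+D$ equals the identity within each group. Its other entries are at most $\nu/q\le\tau$ in absolute value. Hence $G\in\mathcal G$. Since $G\succeq H/q$ and $H$ has rank at most $n$,
$$E_n\ge\frac{\operatorname{tr}H}q=\frac mq\ge\frac12\min\Big\{m,\frac{m\tau}\nu\Big\}.$$
Combining the three lower bounds on $E_n$ completes the proof. $\square$
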